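\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Short Proofs for Covert Control\\ of an AR(1) System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Alice applies feedback to an AR(1) system, while Willie
watches its output through a clean channel and tries to tell whether she
is present. Amihood and Cohen showed that she cannot covertly hold a
noisy unstable system within a moment bound known to Willie, but that she
can covertly make a small change to the gain of a stable Gaussian system
in steady state, if Willie's window is short enough.

We give short, self-contained proofs of both statements. The positive one
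follows, with its original constants, from the mean of one scalar
log-likelihood ratio, with no covariance matrices. The negative one
follows from a test on a few well-separated samples, and holds for every
i.i.d.\ noise that is not almost surely zero. We also correct the
observation time originally stated for Gaussian noise.
\end{abstract}

\section{Introduction}
Feedback changes the statistics of the system to which it is applied. An
observer who knows how the system behaves on its own may therefore
discover a controller without ever seeing the control signal. For an
intruder this is a constraint, and for the owner of the system it is a
defense. Which control tasks can be carried out unnoticed?

Amihood and Cohen \cite{AC} formalized this question, and their main
answer has two halves: stabilizing an unstable system is detectable
\cite[Thm.~1]{AC}, while a small change in the gain of a stable Gaussian
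system can be hidden for a limited time \cite[Thm.~2]{AC}. The second
half has much the longer proof. This paper proves each half in a few lines.

\subsection{Main Contribution}
The system is the first order autoregression
\begin{equation}\label{eq:model}
X_n=aX_{n-1}+Z_n-U_n,
\end{equation}
with gain $a$, i.i.d.\ noise $Z_n$ and control $U_n$.

For the stable Gaussian system, the proof in \cite{AC} treats Willie's
window as a Gaussian vector. It derives the covariance matrices, verifies
a tridiagonal inverse entry by entry, evaluates a trace, finds the
determinants by an LU decomposition, and inserts the results in the formula
for the divergence between Gaussian vectors. We need none of these five
steps. Once the log-likelihood ratio is written in terms of the noise, its
mean can be read off. It has two terms, and each of the two numerical
hypotheses of the theorem bounds one of them.

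For the unstable system, the test in \cite{AC} uses one sample. Its
analysis requires $\sum_{i\le n}a^{-i}Z_i$ to avoid a shrinking interval
around zero with high probability. This is inferred there from a positive
finite variance, which alone does not exclude mass at zero. The step can be
completed by the theorem that a non-degenerate perpetuity has no atoms
\cite[Thm.~1.3]{AIR}. We remove the step by changing the test. Willie
reads $k$ well-separated samples, and we only need each to be small with
conditional probability at most some $\rho<1$. The noise need not have
any moments.

The observation time that \cite[Thm.~1]{AC} gives for Gaussian noise omits
a term and is not always sufficient. We prove the exact time for the same
test; see Remark~\ref{rem:time}. The four further theorems of \cite{AC},
on the one-bit and threshold controllers, are not treated here.

\subsection{Related Work}
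\subsubsection{Covert Communication}
Bash, Goeckel and Towsley \cite{BGT} measured covertness by the sum of
Willie's error probabilities, and bounded this sum through relative
entropy and Pinsker's inequality. Both \cite{AC} and the present paper
use that reduction.

\subsubsection{Control}
The closest work is \cite{AC}. Our theorem numbers and comparisons refer to
that text; we have not checked the proofs in its journal version
\cite{ACj}. Bai, Pasqualetti and Gupta \cite{BPG} measured the stealth of
attacks on linear systems by the relative entropy of the innovations.
Santi, Chen and G\"und\"uz \cite{SCG} used the chain rule for relative
entropy to obtain a square-root law for covert control of finite Markov
decision processes.

Our tools are classical, and the contribution is their use in these two
proofs. The product form of the AR(1) likelihood is textbook material
\cite[Sec.~5.2]{Ham}. Jedra and Proutiere \cite[Sec.~IV-A]{JP} used this
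factorization to compute the mean log-likelihood ratio of two linear
systems started at zero. Our calculation is the scalar, steady-state
counterpart of theirs, in which the first sample accounts for the window
condition of \cite{AC}. Cutting time into blocks, each with a fixed
chance of leaving a bounded interval, is a familiar device from
sequential analysis \cite{Stein}.

\section{Problem formulation}
Willie sees outputs of \eqref{eq:model} without noise. Under
$\mathcal H_0$ there is no control, and under $\mathcal H_1$ Alice applies
her controller. For a test, possibly randomized, $\alpha$ is the
probability of deciding $\mathcal H_1$ under $\mathcal H_0$, and $\beta$
is the probability of the opposite error. The two criteria are those
of \cite{AC}.

\begin{definition}
Alice achieves $\varepsilon$-covertness if every test has
$\alpha+\beta\ge1-\varepsilon$.
\end{definition}

\begin{definition}
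Willie achieves $1-\delta$-detection if some test has
$\alpha+\beta\le\delta$.
\end{definition}

An unstable system starts from $X_0=0$. A stable system
$X_i=\theta X_{i-1}+Z_i$, with $|\theta|<1$ and
$Z_i\sim\mathcal N(0,\sigma_Z^2)$, is in \emph{steady state} if
$X_1\sim\mathcal N(0,\sigma_Z^2/(1-\theta^2))$, independently of
$Z_2,Z_3,\dots$. Every $X_i$ then has this same law. Throughout,
$\sigma_Z>0$, logarithms are natural, and $Q$ is the standard Gaussian
tail function.

\subsection{Preliminaries}
We use Pinsker's inequality in the following form. Its standard proof
(see \cite[Ch.~4]{BLM}) is included in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:pinsker}
Let the observation have positive densities $p_0$ and $p_1$ under
$\mathcal H_0$ and $\mathcal H_1$, and let $D=\E_0\log(p_0/p_1)$. Then
every test has $\alpha+\beta\ge1-\sqrt{D/2}$.
\end{lemma}

\section{Main results}
We state the negative result first and the positive result second. Both
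are proved in Section~\ref{sec:proofs}.

\begin{theorem}[{cf.\ \cite[Thm.~1]{AC}}]\label{thm:unstable}
Let $|a|>1$, and let the i.i.d.\ noise not be almost surely zero. Fix
$\gamma,c>0$ and $0<\delta<1$, and suppose that the controlled output
satisfies $\E|X_n|^\gamma\le c$ for all $n$.

(i) Willie achieves $1-\delta$-detection from finitely many samples, by
a test that depends on the controller only through $\gamma$ and $c$.

(ii) Suppose that $Z_n\sim\mathcal N(0,\sigma_Z^2)$. Take
$M\ge(2c/\delta)^{1/\gamma}$ and put
\[
K=\frac{M\sqrt{a^2-1}}
{\sigma_Z\,Q^{-1}\!\left(\frac{1-\delta/2}{2}\right)}.
\]
The one-sample test that decides $\mathcal H_1$ when $|X_{n_0}|\le M$ has
$\beta\le\delta/2$. It has $\alpha\le\delta/2$ if and only if
\begin{equation}\label{eq:time}
n_0\ge\frac{\log\sqrt{1+K^2}}{\log|a|}.
\end{equation}
\end{theorem}

Zero noise must be excluded, since the output may then vanish under both
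hypotheses.

\begin{remark}\label{rem:time}
The condition printed in \cite{AC} is $n_0\ge\log K/\log|a|$. By
\eqref{eq:time}, it is necessary for this test to have
$\alpha\le\delta/2$, and the two thresholds differ by $o(1)$ as
$\delta\to0$. It is not always sufficient for detection. Take
$U_n=aX_{n-1}$, $\sigma_Z=c=1$, $\gamma=M=2$ and $\delta=1/2$. For $a>1$
close enough to $1$ we have $K<1$, so the printed condition allows
$n_0=1$. But $X_1=Z_1$ under both hypotheses, so every test based on
$X_1$ has $\alpha+\beta=1$.
\end{remark}

In the stable case, Alice's task is to replace the gain $a$ by another
gain $b$.

\begin{theorem}[{\cite[Thm.~2]{AC}}]\label{thm:stable}
Let $Z_i\sim\mathcal N(0,\sigma_Z^2)$ be i.i.d., and let
$U_i=(a-b)X_{i-1}$, where $0<|a|<|b|<1$ and $a,b$ have the same sign.
Assume that the system is in steady state under each hypothesis, and that
Willie knows the controller and observes $X_1,\dots,X_n$. If
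$\varepsilon>0$,
\[
n<\frac{2b}{b-a}
\quad\text{and}\quad
|b|<\sqrt{1-(1-a^2)e^{-4\varepsilon^2}},
\]
then Alice achieves $\varepsilon$-covertness.
\end{theorem}

The proof explains the length of the window. In the quadratic part of the
mean log-likelihood ratio, each of the $n-1$ transitions contributes
$(b-a)^2$ and the first sample contributes $-(b^2-a^2)$, up to a common
positive factor. The total is negative exactly when $n<2b/(b-a)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pinsker}}
\begin{proof}
Let $\varphi\in[0,1]$ be the probability of deciding $\mathcal H_0$ given
the observation, and put $g(\lambda)=\log\E_1e^{\lambda\varphi}$. Then
$g(0)=0$ and $g'(0)=\beta$. Also $g''\le1/4$, because $g''(\lambda)$ is
the variance of $\varphi\in[0,1]$ under the law of density proportional to
$e^{\lambda\varphi}p_1$. Jensen's inequality and Taylor's formula give
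\[
\lambda(1-\alpha)-D
\le\log\E_0\Big[e^{\lambda\varphi}\frac{p_1}{p_0}\Big]
=g(\lambda)\le\lambda\beta+\frac{\lambda^2}{8}.
\]
Taking $\lambda=4(1-\alpha-\beta)$ yields $D\ge2(1-\alpha-\beta)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}
\begin{proof}
Willie decides $\mathcal H_1$ if $X_m,X_{2m},\dots,X_{km}$ all lie in
$[-M,M]$. By the union bound and Markov's inequality,
\begin{equation}\label{eq:beta}
\beta\le kc/M^\gamma\le\delta/2
\quad\text{if } M\ge(2kc/\delta)^{1/\gamma}.
\end{equation}
It remains to bound $\alpha$. Under $\mathcal H_0$ we have
$X_n=\sum_{i=1}^na^{n-i}Z_i$.

(i) Suppose that the noise is not constant. There are then $s<t$ with
$\PP\{Z_1<s\}>0$ and $\PP\{Z_1>t\}>0$. An interval of length at most $t-s$
misses one of these two rays, so it contains $Z_1$ with probability at
most a fixed $\rho<1$. Choose $k$ with $\rho^k\le\delta/2$, then $M$ as in
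\eqref{eq:beta}, and then $m$ with $2M/|a|^{m-1}\le t-s$.

Condition on all the noise except $Z_{(j-1)m+1}$. This fixes Willie's
first $j-1$ samples. The remaining variable has coefficient $a^{m-1}$ in
$X_{jm}$, so the event $|X_{jm}|\le M$ confines it to an interval of
length at most $t-s$, and has conditional probability at most $\rho$.
Multiplying over $j=1,\dots,k$ gives $\alpha\le\rho^k\le\delta/2$.

If the noise is a constant $z\ne0$, then
$|X_m|=|z(a^m-1)/(a-1)|\to\infty$, so $k=1$ and a large $m$ give
$\alpha=0$.

(ii) Take $k=1$ and $m=n_0$. Under $\mathcal H_0$ the sample is centered
Gaussian with variance $v=\sigma_Z^2(a^{2n_0}-1)/(a^2-1)$. Hence
$\alpha=1-2Q(M/\sqrt v)$. This is at most $\delta/2$ exactly when
$M/\sqrt v\le Q^{-1}\big(\frac{1-\delta/2}{2}\big)$, that is, when
$a^{2n_0}-1\ge K^2$, which is \eqref{eq:time}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
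\begin{proof}
Rescale so that $\sigma_Z=1$, let $\phi$ be the standard Gaussian density,
and put $d=b-a$. In steady state with gain $\theta$, the window has
density
\[
f_\theta(x)=\sqrt{1-\theta^2}\,\phi\big(\sqrt{1-\theta^2}\,x_1\big)
\prod_{i=2}^n\phi(x_i-\theta x_{i-1}).
\]
Willie tests $f_a$ against $f_b$. Under $\mathcal H_0$ we have
$X_i-aX_{i-1}=Z_i$ and $X_i-bX_{i-1}=Z_i-dX_{i-1}$, so
\begin{align*}
2\log\frac{f_a(X)}{f_b(X)}
={}&\log\frac{1-a^2}{1-b^2}-(b^2-a^2)X_1^2\\
&+\sum_{i=2}^n\big(d^2X_{i-1}^2-2dX_{i-1}Z_i\big).
\end{align*}
Each $X_i^2$ has mean $1/(1-a^2)$, and each $X_{i-1}Z_i$ has mean zero by
independence. Since $(n-1)d^2-(b^2-a^2)=nd^2-2bd$, taking expectations
gives
\[
2D=\log\frac{1-a^2}{1-b^2}+\frac{d^2}{1-a^2}\Big(n-\frac{2b}{b-a}\Big).
\]
The hypothesis on $|b|$ says that the first term is less than
$4\varepsilon^2$, and the hypothesis on $n$ says that the second is
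negative. Thus $D<2\varepsilon^2$, and Lemma~\ref{lem:pinsker} gives
$\alpha+\beta>1-\varepsilon$ for every test.
\end{proof}

\end{document}
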